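# PAIRED RESPONSES: A SHORT PROOF OF LOG-FREE RECOVERY AND ATTENTION LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clipped second moment of the responses can tell an attention head which input directions matter. The main theorem of Anonymous (2026a) shows that this statistic recovers the predictive subspace without logarithmic loss and gives the intrinsic prediction rate. We give a shorter, self-contained proof of the whole theorem, with the same estimator, clipping level and risk bound. The centred moment is an average over pairs of observations, and each pair is bounded by a product of two independent Gaussians times a factor depending only on the noise. One Gaussian integral and Jensen's inequality then replace three separate concentration arguments. The universal constant falls from $2^{22}$ to $2^{16}$. With a different fixed clipping level, the same proof covers any centred noise of finite variance.

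## 1 INTRODUCTION

An attention head that knows the $r$ relevant directions among $d$ can smooth as if its input had dimension $r$. When those directions must be estimated from the context, the analysis rests on a random matrix whose weights depend on the keys and, through centring, on one another. How much probability theory does it take to control that matrix?

The statistic goes back to principal Hessian directions (Li, 1992). Anonymous (2026a, Theorem 2) proves that a version clipped at a fixed level has squared projector error of order $(4G^2+\sigma^2)d/(m\gamma^2)$. Here $m$ is the pilot size, $G$ bounds the link, $\sigma$ is the noise level and $\gamma$ is the channel strength. That theorem also converts the error into an attention risk bound.

**Background and current contributions.** The theorem and its estimator belong to Anonymous (2026a), which builds on the construction of Anonymous (2026b). We know of no other proof of the full statement. This note contributes three things. **(1) Centring by an identity.** Written over pairs, the centred moment has no remainder term, so neither the mean response nor the sample covariance needs a deviation bound. **(2) One exponential moment.** An elementary estimate for a single pair yields the recovery bound, both in expectation and with high probability. **(3) Weaker use of the noise.** Gaussianity of the noise enters only in checking the clipping level, which gives a finite-variance extension.

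## 2 ATTENTION WITH AN ESTIMATED PROJECTOR

**Tasks.** Let $1\le r<d$, let $B\in\mathbb R^{d\times r}$ have orthonormal columns, and put $P=BB^\top$. The observations are independent copies of

$$X\sim N(0,I_d),\qquad Z=B^\top X,\qquad Y=g(Z)+\varepsilon, \tag{1}$$

where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. For some $0<s\le1$ and $\gamma>0$, the link satisfies

$$|g|\le G,\qquad |g(z)-g(z')|\le L\|z-z'\|^s,\qquad s_r(\Gamma_g)\ge\gamma. \tag{2}$$

Here $\Gamma_g=\mathbb E[g(Z)(ZZ^\top-I_r)]$ and $s_j$ denotes the $j$-th largest singular value. We write $v^2=4G^2+\sigma^2$.

**The clipped moment.** For $\zeta\sim N(0,1)$, let $\kappa=\mathbb E|\zeta^2-1|=4/\sqrt{2\pi e}<1$. The map $\phi$ clips to $[-\tau_*,\tau_*]$, where

$$\tau_*=G+\sigma u,\qquad u=\sqrt{2\log_+\frac{2\kappa\sigma}{\gamma\sqrt{2\pi}}}. \tag{3}$$

Put $\Gamma_\phi=\mathbb E[\phi(Y)(ZZ^\top-I_r)]$. Given $m\ge2$ pilot points, let $c_i=\phi(Y_i)$, $\bar c=m^{-1}\sum_ic_i$ and $W_i=X_iX_i^\top-I_d$. The empirical and population moments are

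$$\widehat H=\frac1m\sum_{i=1}^m(c_i-\bar c)W_i,\qquad H=\mathbb E[c_1W_1]. \tag{4}$$

The estimate $\widehat P$ projects onto $r$ eigenvectors of $\widehat H$ with the largest absolute eigenvalues. Ties are broken measurably.

**The predictor.** Split $N=kn$ points into $k\ge2$ folds of size $n$. For each fold, compute $\widehat P$ from the other $m=(k-1)n$ points and predict $g(0)$ by

$$\sum_{i\in\text{fold}}a_iY_i,\qquad a_i\propto\exp\Big(-\frac{X_i^\top\widehat PX_i}{2h^2}\Big),\qquad\sum_{i\in\text{fold}}a_i=1. \tag{5}$$

The cross-fitted predictor $\widehat f(0)$ is the mean of these $k$ predictions.

## 3 BACKGROUND: THE EXPLICIT RESPONSE ROUTE

Define

$$r_0=\min(r,d-r),\qquad \rho_r(h)=\Big[\frac{h\sqrt{h^2+2}}{1+h^2}\Big]^r,\qquad \theta_m=\min\Big\{1,\frac{C_Mv^2d}{m\gamma^2}\Big\}.$$

For $0<h\le1$ we have $(\sqrt3/2)^rh^r\le\rho_r(h)\le2^{r/2}h^r$.

**Theorem 1** (Explicit response route; Anonymous, 2026a, Theorem 2)**.** *Under (1)–(3), $s_r(\Gamma_\phi)\ge\gamma/2$. Moreover, for $m\ge2$ the following hold with $C_M=2^{16}$.*

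*(i) $\mathbb E\|\widehat P-P\|_{\rm op}^{2s}\le\theta_m^s$.*

*(ii) For every $0<h\le1$,*

$$\mathbb E\{\widehat f(0)-g(0)\}^2\le2L^2r^sh^{2s}+2L^2r_0^s\theta_m^s+\frac{4\sigma^2}{n\rho_r(h)}+v^2e^{-n\rho_r(h)/8}.$$

*(iii) Fix $k$ and the model parameters. If $2s+r\ge2$ and $h\asymp N^{-1/(2s+r)}$, the risk is $O(N^{-2s/(2s+r)})$ as soon as $m\ge2$ and $h\le1$. (Proof: Appendix B.)*

**The difficulty.** Part (i) requires the scale $v$ and allows no logarithm. A matrix Bernstein inequality introduces $\log d$. A sub-Gaussian covariance bound based on $|c_i|\le\tau_*$ has scale $\tau_*$, and $\tau_*/v$ is unbounded as $\gamma\to0$.

**The original argument.** With $\mu=\mathbb Ec_1$ and $\bar W=m^{-1}\sum_iW_i$, Anonymous (2026a, Appendix B.3) starts from

$$\widehat H=\frac1m\sum_i(c_i-\mu)W_i-(\bar c-\mu)\bar W.$$

It treats the first term with moment bounds of every order, Bernstein's inequality and a net. A second net argument controls $\bar W$. Gaussian concentration for Lipschitz functions and Hoeffding's lemma control $\bar c-\mu$. The three events are combined, passed through a perturbation bound and integrated, giving $C_M=2^{22}$.

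## 4 WHERE THE SIMPLIFICATION COMES FROM: PAIRED RESPONSES

For $i\ne j$, define the matrices

$$K_{ij}=(c_i-c_j)\,\frac{X_i+X_j}{\sqrt2}\Big(\frac{X_i-X_j}{\sqrt2}\Big)^{\!\top}. \tag{6}$$

Let $\bar K$ be their average over all pairs, and let $\Delta=\bar K-\mathbb E\bar K$. The symmetric part of $K_{ij}$ is $\frac12(c_i-c_j)(W_i-W_j)$, which has mean $H$ because $\mathbb EW_i=0$. Expanding the product gives $\sum_{i<j}(c_i-c_j)(W_i-W_j)=m^2\widehat H$. Therefore

$$\frac m{m-1}\widehat H-H=\frac{\Delta+\Delta^\top}2. \tag{7}$$

The factor $m/(m-1)$ does not change $\widehat P$, so this identity accounts for centring completely.

**What a pair buys.** The two vectors in (6) are independent standard Gaussians. Their coefficient depends on them, but clipping is bounded and 1-Lipschitz, so

$$|c_i-c_j|\le\min\{2\tau_*,\ 2G+|\varepsilon_i-\varepsilon_j|\}. \tag{8}$$

The right side is independent of the keys and has root mean square at most $\sqrt3\,v$. The one distributional fact we then need is $\mathbb E\cosh(\lambda\zeta\zeta')=(1-\lambda^2)^{-1/2}$, for independent standard normals $\zeta,\zeta'$ and $|\lambda|<1$. It leads to a strengthening of part (i).

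**Theorem 2** (Exponential moment of the projector error)**.** *Under (1)–(3), for every $m\ge2$,*

$$\mathbb E\exp\Big\{\frac{m\gamma^2\|\widehat P-P\|_{\rm op}^2}{(192v)^2}\Big\}\le2\cdot4^d. \tag{9}$$

*(Proof: Appendix B.4.)*

Jensen's inequality turns (9) into Theorem 1(i). Markov's inequality gives, with probability at least $1-\eta$,

$$\|\widehat P-P\|_{\rm op}\le192\,\frac v\gamma\sqrt{\frac{d\log4+\log(2/\eta)}m}.$$

This also recovers the high-probability statement of Anonymous (2026a, Theorem B.1), where the constant is $1024$.

**Corollary 1** (Finite-variance noise)**.** *Let $\varepsilon$ be independent of $X$ and centred, with variance at most $\sigma^2$ for some $\sigma>0$. Then Theorems 1 and 2 hold with $\tau_*$ replaced by $G+\sigma^2/(2\gamma)$. (Proof: Appendix B.6.)*

## 5 RELATED WORK

**Response moments.** Spectral estimators with preprocessed responses are analysed by Mondelli & Montanari (2019), and truncated second-order Stein estimators for heavy-tailed data by Yang et al. (2017). Yi et al. (2015) build a different single-index estimator from differences of paired responses and keys. Here the pairs are only a way of analysing (4).

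**Sources of the ingredients.** Averaging a U-statistic over disjoint pairings is due to Hoeffding (1963). Using pairs to avoid estimating a mean is standard for covariance matrices; see Minsker & Wei (2020). The sum-and-difference rotation appears in the Gaussian decoupling lemma of Levina & Vershynin (2012, Lemma 3.2). Replacing a net by an average over two balls is taken from Zhivotovskiy (2024, proof of Proposition 2 in the arXiv version), which follows the PAC-Bayesian approach of Catoni & Giulini (2017). The perturbation step is an elementary bound of the type of Davis & Kahan (1970), and the lower tail of the softmax denominator is the argument of Maurer (2003).

Each of these steps is proved below in the form used. Our contribution is the combination (6)–(8): the pairing that removes the centring also factorizes the Gaussian part, and the remaining coefficient has a bound free of the keys.

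## 6 LIMITATIONS

The main simplification is in subspace recovery. The smoothing bound of Anonymous (2026a) was already short, and Proposition B.3 follows its argument. Proposition B.1 follows its clipping argument with shorter estimates. We do not address that paper's comparison selector, zero-channel example or experiments. Gaussian keys are essential to the rotation in (6), and the constants are not optimized.

## 7 CONCLUSION

Written over pairs, the centred response moment is controlled by a product of two independent Gaussians. One exponential moment then gives log-free subspace recovery, and the attention risk bound follows by conditioning on the pilot.

## AI USE STATEMENT

An AI system wrote this note, including the proofs. They have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Section 4 and the appendices contain the complete argument. No result of Anonymous (2026a) or Anonymous (2026b) is assumed.

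## REFERENCES

Anonymous. Task geometry: Response channels predict explicit recovery and attention localization, 2026a. Under review at ICLR 2027.

Anonymous. Geometry-adaptive attention enables intrinsic-dimensional prediction, 2026b. Under review; cited as described in Anonymous (2026a).

Olivier Catoni and Ilaria Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

Chandler Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Elizaveta Levina and Roman Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153:405–419, 2012. arXiv:1008.1716.

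Ker-Chau Li. On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association*, 87(420):1025–1039, 1992.

Andreas Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

Stanislav Minsker and Xiaohan Wei. Robust modifications of U-statistics and applications to covariance estimation problems. *Bernoulli*, 26(1):694–727, 2020. arXiv:1801.05565.

Marco Mondelli and Andrea Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 19(3):703–773, 2019.

Zhuoran Yang, Krishnakumar Balasubramanian, and Han Liu. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795, 2017.

Xinyang Yi, Zhaoran Wang, Constantine Caramanis, and Han Liu. Optimal linear estimation under unknown nonlinear transform. In *Advances in Neural Information Processing Systems*, volume 28, 2015. arXiv:1505.03257.

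Nikita Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29, 2024. arXiv:2108.08198.

## A NOTATION AND CONVENTIONS

From here on, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We use two standard facts of linear algebra. The first is Weyl's inequality, $|s_j(M)-s_j(M')|\le\|M-M'\|$. The second is that orthogonal projectors $P,Q$ of the same rank $r$ satisfy

$$\|P-Q\|=\|(I-Q)P\|\le1. \tag{A.1}$$

Indeed, the two terms of $P-Q=(I-Q)P-Q(I-P)$ have orthogonal row spaces and orthogonal column spaces, and each has squared norm $1-s_r(QP)^2$.

## B THE EXPLICIT RESPONSE ROUTE THROUGH PAIRS

### B.1 STATEMENTS: CLIPPING, PAIR AVERAGE AND ONE FOLD

**Proposition B.1** (Clipping)**.** *We have $H=B\Gamma_\phi B^\top$, $s_r(\Gamma_\phi)\ge\gamma/2$ and $\gamma\tau_*\le v^2$.*

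**Proposition B.2** (Pair average)**.** *For $0\le t\le1/(4\tau_*)$,*

$$\mathbb E\,e^{tm\|\Delta\|/12}\le4^de^{3mt^2v^2}.$$

**Proposition B.3** (One fold)**.** *Use a fixed rank-$r$ projector $Q$ in place of $\widehat P$ in (5). With $\rho=\rho_r(h)$, the mean squared error for $g(0)$ is at most*

$$2L^2r^sh^{2s}+2L^2r_0^s\|Q-P\|^{2s}+\frac{4\sigma^2}{n\rho}+v^2e^{-n\rho/8}.$$

### B.2 CLIPPING KEEPS THE CHANNEL OPEN

*Proof of Proposition B.1.* The vector $(I-P)X$ is centred, has covariance $I-P$, and is independent of $(Z,Y)$. Substituting $X=BZ+(I-P)X$ into (4) gives $H=B\Gamma_\phi B^\top$.

For bounded $f$, testing on unit vectors shows that

$$\big\|\mathbb E[f(Z)(ZZ^\top-I_r)]\big\|\le\kappa\sup|f|. \tag{B.1}$$

Write $Y-\phi(Y)=(Y-\tau_*)_+-(-Y-\tau_*)_+$. Given $Z$, each of these two nonnegative terms has mean at most

$$\sigma\,\mathbb E(\zeta-u)_+\le\sigma\,\mathbb E[\zeta\mathbf 1_{\zeta>u}]=\frac{\sigma e^{-u^2/2}}{\sqrt{2\pi}}\le\frac\gamma{2\kappa}.$$

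Hence $|\mathbb E[Y-\phi(Y)\mid Z]|\le\gamma/(2\kappa)$. By (B.1), $\|\Gamma_g-\Gamma_\phi\|\le\gamma/2$, so $s_r(\Gamma_\phi)\ge\gamma/2$.

Finally, (B.1) with $f=g$ gives $\gamma\le G$, and $2\log_+x\le x^2$ gives $u\le\sigma/\gamma$. Thus $\gamma\tau_*\le G^2+\sigma^2\le v^2$. □

### B.3 ONE EXPONENTIAL MOMENT

*Proof of Proposition B.2.* **One pair.** Fix $x,y$ in the unit ball of $\mathbb R^d$ and put $\xi=t\,x^\top K_{12}y$. By (6) and (8), $|\xi|\le tb|\zeta\zeta'|$, where $\zeta,\zeta'$ are standard normal,

$$b=\min\{2\tau_*,\ 2G+|\varepsilon_1-\varepsilon_2|\},$$

and $b,\zeta,\zeta'$ are independent. We have $tb\le1/2$ and $\mathbb Eb^2\le(2G+\sqrt2\sigma)^2\le3v^2$. Integrating out $\zeta'$ and then $\zeta$ gives

$$\mathbb E\cosh\xi\le\mathbb E\cosh(tb\zeta\zeta')=\mathbb E(1-t^2b^2)^{-1/2}\le1+t^2\mathbb Eb^2\le1+3t^2v^2.$$

Since $e^\xi=2\cosh\xi-e^{-\xi}\le2\cosh\xi-1+\xi$, it follows that $\mathbb Ee^\xi\le1+\mathbb E\xi+6t^2v^2\le e^{\mathbb E\xi+6t^2v^2}$. That is,

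$$\mathbb E\,e^{\xi-\mathbb E\xi}\le e^{6t^2v^2}. \tag{B.2}$$

**All pairs.** Let $\ell=\lfloor m/2\rfloor$. By symmetry, $\ell\Delta$ is the average, over all permutations $\pi$ of $\{1,\dots,m\}$, of

$$\sum_{j=1}^{\ell}\big(K_{\pi(2j-1),\pi(2j)}-\mathbb EK_{12}\big).$$

Each such sum has independent terms. Jensen's inequality and (B.2) therefore give

$$\mathbb E\,e^{t\ell\,x^\top\Delta y}\le e^{6\ell t^2v^2}. \tag{B.3}$$

**All directions.** Now draw $x,y$ independently and uniformly from the unit ball. For a fixed matrix $M$, choose unit vectors with $x_0^\top My_0=\|M\|$. The event

$$\|x-x_0/2\|\le\tfrac12,\qquad\|y-y_0/2\|\le\tfrac12$$

has probability $4^{-d}$, because both small balls lie inside the unit ball. Conditionally on it, $x^\top My$ has mean $\|M\|/4$. By Jensen's inequality,

$$e^{\|M\|/4}\le4^d\,\mathbb E_{x,y}\,e^{x^\top My}.$$

Take $M=t\ell\Delta$, average over the data, and apply (B.3). This yields $\mathbb Ee^{t\ell\|\Delta\|/4}\le4^de^{6\ell t^2v^2}$. The claim follows from $m/3\le\ell\le m/2$. □

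### B.4 FROM THE MOMENT TO THE PROJECTOR

*Proof of Theorem 2.* Put $\widetilde H=\frac m{m-1}\widehat H$ and $\delta=\|\widehat P-P\|$. By (7), $\|\widetilde H-H\|\le\|\Delta\|$. Since $H$ has rank $r$,

$$\|(I-\widehat P)\widetilde H\|=s_{r+1}(\widetilde H)\le\|\Delta\|.$$

By Proposition B.1, the pseudoinverse $H^+$ satisfies $HH^+=P$ and $\|H^+\|\le2/\gamma$. Hence

$$\delta=\|(I-\widehat P)HH^+\|\le\frac2\gamma\|(I-\widehat P)H\|\le\frac4\gamma\|\Delta\|.$$

Proposition B.2 now gives, for $0\le t\le1/(4\tau_*)$,

$$\mathbb E\,e^{tm\gamma\delta/48}\le4^de^{3mt^2v^2}. \tag{B.4}$$

For every other real $t$, (B.4) is trivial. If $t<0$, its left side is at most $1$. If $t>1/(4\tau_*)$, then $\gamma\delta\le\gamma\le v^2/\tau_*<4tv^2$, so the exponent on the left is at most $mt^2v^2/12$.

Average (B.4) over $t\sim N(0,1/(8mv^2))$. The left side becomes the left side of (9), and the right side becomes $4^d(1-3/4)^{-1/2}=2\cdot4^d$. □

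### B.5 FROM THE PROJECTOR TO PREDICTION

*Proof of Proposition B.3.* The function $p(x)=(1+h^{-2})^{r/2}e^{-x^\top Qx/(2h^2)}$ is the density of $N(0,\Sigma)$ relative to $N(0,I_d)$, where $\Sigma=\frac{h^2}{1+h^2}Q+(I-Q)$. Put $p_i=p(X_i)$ and $S=\sum_{i\le n}p_i$. Then $a_i=p_i/S$, and Gaussian integration gives $\mathbb Ep_i=1$ and $\mathbb Ep_i^2=1/\rho$.

Let $f_i=g(B^\top X_i)-g(0)$. Given the keys, the mean squared error is at most $\sum_ia_if_i^2+\sigma^2\sum_ia_i^2$, which never exceeds $v^2$. When $S\ge n/2$ we have $a_i\le2p_i/n$. The risk is therefore at most

$$2\,\mathbb E[p_1f_1^2]+\frac{4\sigma^2}{n\rho}+v^2\,\mathbb P(S<n/2).$$

The matrix $(I-Q)P$ has rank at most $r_0$, so (A.1) gives $\operatorname{tr}\{P(I-Q)\}=\|(I-Q)P\|_F^2\le r_0\|Q-P\|^2$. By (2), Jensen's inequality and subadditivity of $z\mapsto z^s$,

$$\mathbb E[p_1f_1^2]\le L^2\{\operatorname{tr}(P\Sigma)\}^s\le L^2r^sh^{2s}+L^2r_0^s\|Q-P\|^{2s}.$$

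Finally, Markov's inequality and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give

$$\mathbb P(S<n/2)\le e^{n\rho/4}\big(\mathbb Ee^{-\rho p_1/2}\big)^n\le e^{n\rho/4}(1-3\rho/8)^n\le e^{-n\rho/8}.\qquad\square$$

*Proof of Theorem 1.* The bound on $s_r(\Gamma_\phi)$ is in Proposition B.1.

(i) Apply Jensen's inequality to (9). Since $d\ge2$,

$$\mathbb E\delta^2\le\frac{(192v)^2(2d+1)\log2}{m\gamma^2}\le\frac{2^{16}v^2d}{m\gamma^2}.$$

Also $\delta\le1$, so $\mathbb E\delta^{2s}\le(\mathbb E\delta^2)^s\le\theta_m^s$.

(ii) Each fold is independent of its pilot. Apply Proposition B.3 conditionally on the pilot, then use (i). By convexity of the square, the mean of the $k$ predictions obeys the same bound.

(iii) Since $e^{-z/8}\le8/z$ and $\rho_r(h)\asymp h^r$, the bound in (ii) is $O\big(h^{2s}+N^{-s}+(Nh^r)^{-1}\big)$. The first and last terms have order $N^{-2s/(2s+r)}$. The middle term is no larger when $2s+r\ge2$, including the case of equality. □

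### B.6 FINITE-VARIANCE NOISE

*Proof of Corollary 1.* Only Proposition B.1 used Gaussianity of the noise or the formula (3). Clip instead at $G+w$, where $w=\sigma^2/(2\gamma)$. Then

$$|Y-\phi(Y)|\le(|\varepsilon|-w)_+\le\frac{\varepsilon^2}{4w},$$

and the right side has conditional mean at most $\gamma/2$ given $Z$. So (B.1) again gives $s_r(\Gamma_\phi)\ge\gamma/2$. Also $\gamma(G+w)\le G^2+\sigma^2/2\le v^2$, and the identity $H=B\Gamma_\phi B^\top$ is unchanged. Thus Proposition B.1 holds at the new level, and Appendices B.3–B.5 apply as written. □
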